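# A hierarchical multirate MPC scheme with a sharp performance bound for stable interconnected systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A two-layer Model Predictive Control (MPC) scheme is proposed for Schur stable interconnected linear systems with measurable state and convex local input constraints. In each slow period it solves one centralized reduced order problem and one local problem per subsystem, linked by linear simulations of the plant. The scheme is globally feasible and exponentially input-to-state stable for every slow period, coupling strength and stable reduced model. Without disturbances, its quadratic closed-loop cost is at most $1+\varepsilon^2\gamma^2/(1+\varepsilon^2+\gamma^2)$ times the optimal value of the centralized full order problem with the same horizon and input rates. Here $\varepsilon$ and $\gamma$ bound the model errors of the two layers and need not be small. In the worst case over plants and local rates, this factor is optimal among single-sweep schemes, whose upper layer acts continuously on its data and sends a message of size linear in the plant dimension.

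*Keywords:* hierarchical MPC, multirate control, model reduction, competitive ratio.

## 1 Introduction and main idea

Centralized MPC of a large plant requires an optimization problem that involves all states and all inputs at the fastest rate. Hierarchical schemes replace it with a slow problem on a simplified model and with small local problems. Two questions then arise: when the resulting controller works, and how much performance it loses.

Farina, Zhang and Scattolini [1], building on [2], addressed the first question for stable, input constrained, interconnected systems. They combine a slow tube-based MPC on a reduced model with multirate local regulators that compensate for the reduction error. Their main theorem gives recursive feasibility, constraint satisfaction and convergence to a neighborhood of the target. It needs a restricted initial state and several inequalities linking the slow period to a split of the input range between the layers. Exact convergence needs a further small-gain condition. These requirements are met by slowing down the upper layer, and no bound on the closed-loop cost is given.

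Later work has enlarged the class of problems. Stabilizable plants are treated in [3], with a centralized full order model at both levels. State constraints are guaranteed in the layered schemes [4,5] and in reduced order MPC [6]. Nonlinear plants are considered in [7] under time scale separation. As for performance, competitive ratios for single-layer MPC with an inexact model are derived in [8] under conditions on the mismatch and the horizon. Cooperative MPC [9] is stable after any number of iterations, but its agents predict plantwide effects and optimality is reached in the limit. To our knowledge, the best performance obtainable from one reduced order solve and one round of local solves has not been determined.

We answer both questions for the plants of [1], keeping the two layers but redesigning their optimization problems. Each layer increases its input weight according to the error of its own model. The local regulators then correct a damped copy of the high level plan, guided by a price that replaces the terminal constraint of [1]. No condition on the slow period, the couplings or the initial state remains. The nominal cost exceeds the centralized optimal value by at most the factor

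$$\alpha=\frac{(1+\varepsilon^2)(1+\gamma^2)}{1+\varepsilon^2+\gamma^2}=1+\frac{\varepsilon^2\gamma^2}{1+\varepsilon^2+\gamma^2},\tag{1}$$

where $\varepsilon$ accounts for model reduction and slow sampling, and $\gamma$ for the neglected couplings. The two errors thus multiply. A matching lower bound holds for the single-sweep methods defined in Section 4.2.

Several tools are borrowed. Stability is obtained by comparison with the shifted previous plan, as in suboptimal MPC [10]. Gradient corrections of inexact problems go back at least to [11] and are used in distributed MPC in [12]. The local step is a proximal gradient step, and we test its optimality condition at a convex combination of two plans, as in [13, Theorem 3.3]. Competitive ratios under limited model information were studied in [14,15]. The lower bound combines a resisting oracle [16] with the antipodal argument used for continuous encodings in [17].

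Sections 2 and 3 present the models and the regulators. The results are stated in Section 4 and illustrated in Section 5, and Section 6 concludes. All proofs are collected in the Appendix.

**Notation:** $\|x\|_Q^2=x^\top Qx$. Bold letters denote sequences indexed by $h\ge0$. For an operator $G$ between Hilbert spaces, $G^*$ is the adjoint and $\|G\|$ the induced norm.

## 2 Models used at the two layers

### 2.1 Large-scale system model

The plant $\Sigma$ consists of the subsystems

$$x_i(h+1)=A_{ii}x_i(h)+B_iu_i(h)+\sum_{j\ne i}A_{ij}x_j(h)+w_i(h),\qquad y_i(h)=C_ix_i(h),$$

for $i=1,\dots,M$, where $w_i$ is an unknown disturbance. Collectively,

$$x(h+1)=Ax(h)+Bu(h)+w(h),\qquad y(h)=Cx(h),$$

with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. All variables are deviations from the desired steady state. The constraints are $u_i(h)\in\mathcal U_i$, and the stage cost is $\ell(h)=\|y(h)\|_Q^2+\|u(h)\|_R^2$.

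**Assumption 1.**

1. The state is measurable and $A$ is Schur stable.
2. Each $\mathcal U_i$ is closed, convex and contains the origin.
3. $Q=\operatorname{diag}(Q_i)$ and $R=\operatorname{diag}(R_i)$ are positive definite. □

Fix a slow period $N_L\ge1$, a number $N_H\ge1$ of slow steps, and local sampling periods $\zeta_i$ dividing $N_L$. Put $N=N_HN_L$.

A *plan* is an input sequence that vanishes for $h\ge N$ and whose $i$-th component is constant on each interval $[l\zeta_i,(l+1)\zeta_i)$. Plans form a space $\mathbb U$ with inner product $\sum_hu(h)^\top Rv(h)$. The plans satisfying the constraints form a closed convex set $\mathcal C=\prod_i\mathcal C_i$. Square summable output sequences form a space $\mathbb Y$ with inner product weighted by $Q$.

Let $\mathbf f=(CA^hx)_{h\ge0}$ be the free response from $x$, and let $G:\mathbb U\to\mathbb Y$ be the forced response. The nominal cost of a plan is

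$$J(x,\mathbf u)=\|\mathbf u\|^2+\|\mathbf f+G\mathbf u\|^2=\sum_{h=0}^{N-1}\ell(h)+\|x(N)\|_P^2,\tag{2}$$

where $A^\top PA-P=-C^\top QC$. Our benchmark is the optimal value of the centralized full order MPC problem,

$$V_N(x)=\min_{\mathbf u\in\mathcal C}J(x,\mathbf u).$$

The infinite horizon optimum with the same constraints and periods $\zeta_i$ is denoted by $V_\infty(x)$.

### 2.2 Reduced order and local models

The high level uses a model $(A_H,B_H,C_H)$ of any order $\bar n$, with the same input and output dimensions as $\Sigma$. Its forced response is $G_H:\mathbb U\to\mathbb Y$.

**Assumption 2.** $A_H$ is Schur stable. □

Let $\Pi$ replace a plan, on each slow period, by its mean over that period. It is an orthogonal projector on $\mathbb U$, and $\Pi\mathcal C\subseteq\mathcal C$ by convexity.

The $i$-th local regulator uses the forced response $G_i$ of $(A_{ii},B_i,C_i)$. If $A_{ii}$ is not Schur stable, the outputs of $G_i$ after time $N$ are set to zero. We write $G_D=\operatorname{diag}(G_1,\dots,G_M)$.

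The design uses any two numbers such that

$$\varepsilon\ge\|G-G_H\Pi\|,\qquad \gamma\ge\|G-G_D\|.\tag{3}$$

Such numbers always exist, since $\mathbb U$ is finite dimensional.

## 3 Design of the hierarchical controller

The following computations are made at time $h=kN_L$. Here $x=x(kN_L)$, $\mathbf f$ is its free response, and prediction time is counted from zero.

### 3.1 The high level regulator

The high level plan is

$$\bar{\mathbf u}=\arg\min_{\mathbf u\in\Pi\mathcal C}\ (1+\varepsilon^2)\|\mathbf u\|^2+\|\mathbf f+G_H\mathbf u\|^2.\tag{4}$$

Since the input is constant over each slow period, this is an input constrained linear quadratic problem with $N_H$ steps and $\bar n$ states. Apart from a constant, $\mathbf f$ enters only the linear part of the cost.

A forward simulation of $\Sigma$ and a backward simulation of its adjoint then give the *price*

$$\mathbf p=\bar{\mathbf u}+G^*(\mathbf f+G\bar{\mathbf u}),\tag{5}$$

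which is half the gradient of $J(x,\cdot)$ at $\bar{\mathbf u}$.

### 3.2 The low level regulators

Define the damping factor

$$\theta=\frac{1+\gamma^2}{1+\varepsilon^2+\gamma^2}.\tag{6}$$

Independently of the others, regulator $i$ solves

$$\begin{aligned}\min_{\delta\mathbf u_i}\quad&(1+\gamma^2)\|\delta\mathbf u_i\|^2+\|(1-\theta)\mathbf f_i+G_i\,\delta\mathbf u_i\|^2+2\theta\langle\mathbf p_i,\delta\mathbf u_i\rangle\\ \text{subject to}\quad&\theta\bar{\mathbf u}_i+\delta\mathbf u_i\in\mathcal C_i.\end{aligned}\tag{7}$$

The proposed plan is $\hat{\mathbf u}=\theta\bar{\mathbf u}+\delta\mathbf u$.

Let $\tilde{\mathbf u}^k$ be the unused part of the previous plan, that is, $\tilde u^k(h)=u^{k-1}(h+N_L)$, with $\tilde{\mathbf u}^0=0$. The adopted plan is

$$\mathbf u^k\in\arg\min\{J(x,\mathbf u):\ \mathbf u\in\{\hat{\mathbf u},\tilde{\mathbf u}^k,0\}\}.\tag{8}$$

Each slow period therefore involves four on-line steps:

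- simulate the free response and solve (4);
- compute (5) and solve the problems (7) in parallel;
- collect the local solutions and compare the three costs in (8) by simulation;
- apply $u(kN_L+j)=u^k(j)$ for $j=0,\dots,N_L-1$.

## 4 Properties and implementation

### 4.1 Assumptions and remarks

Assumptions 1 and 2 cover all plants and reduced models admitted in [1]. The rank, reachability and static gain conditions of that paper are not used, nor is any part of its Assumption 3.

The numbers in (3) can be obtained from transfer matrices. Write $\|F\|_\infty=\max_{|z|=1}\|Q^{1/2}F(z)R^{-1/2}\|$. Appendix 7.1 shows that, for every $N_H$, one can take

$$\varepsilon=\|G(z)-G_H(z)\|_\infty+\frac{N_L}{2}\|(z-1)G_H(z)\|_\infty.\tag{9}$$

If all $A_{ii}$ are Schur stable, one can also take $\gamma=\|G(z)-G_D(z)\|_\infty$.

The results below concern the controller of Section 3, which differs from that of [1]. Some change is needed for global feasibility: in [1], bounded local inputs must reach a target that in general grows linearly with the state. In both schemes, the on-line use of the full model is confined to linear simulation. The present one needs more simulations, one of them backward, and one upward transmission per period. Its local horizon is $N$ instead of $N_L$, and it uses no feedback within a slow period.

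### 4.2 Main results and conservativity

Let $J_{\rm cl}=\sum_{h\ge0}\ell(h)$ be the closed-loop cost.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\varepsilon,\gamma$ satisfy (3). There are $c>0$ and $\rho\in(0,1)$, depending only on $(A,B,C,Q,R)$, such that for all $N_L$, $N_H$, $\zeta_i$ as above and every $x(0)\in\mathbb R^n$:*

*(i) problems (4) and (7) have unique solutions for all $k\ge0$, whatever the disturbance;*

*(ii) $u_i(h)\in\mathcal U_i$ for all $i$ and $h$;*

*(iii) for all $h\geq 0$,*
$$\|x(h)\|\le c\,\rho^{\lfloor h/N_L\rfloor}\|x(0)\|+c\sup_{j}\|w(j)\|;$$

*(iv) if $w=0$, then, with $\alpha$ given by (1),*
$$J_{\rm cl}\le\alpha\,V_N(x(0));$$

*(v) if $w=0$, then*
$$J_{\rm cl}\le\alpha\,(1+c\rho^{2N_H})\,V_\infty(x(0)).\qquad\square$$

Items (i)–(iii) give the feasibility, constraint satisfaction and exact convergence of [1, Theorem 1] globally, at all fast instants, and with no small-gain condition. For a stable plant the zero input also has these properties, so their value lies in holding together with (iv) and (v).

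The factor in (iv) satisfies

$$\alpha-1\le\min\{\varepsilon^2,\ \gamma^2,\ \varepsilon^2\gamma^2\}.$$

One accurate layer therefore suffices, however poor the other is, and two accurate layers give a loss of fourth order. For $\varepsilon=\gamma=1/2$, each layer alone guarantees $5/4$, while together they guarantee $25/24$. The number of subsystems, the horizon and the stability margin affect $\alpha$ only through (3). The bound remains valid when constraints are active.

We next ask whether another design could make better use of the two models. Fix $\varepsilon,\gamma>0$, $N_L$, $N_H$ and an integer $K\geq 1$. An *instance* consists of data as in Section 2 satisfying Assumptions 1 and 2 and (3), with $w=0$ and an initial state such that $V_N(x(0))>0$. Both layers know $\varepsilon$, $\gamma$, the dimensions, periods, horizon, weights, constraint sets and $x(0)$.

**Definition 1.** A *single-sweep method* is a deterministic rule that finds the input for the first slow period as follows.

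(a) The high level knows $(A_H,B_H,C_H)$. It chooses test plans $\mathbf v^1,\dots,\mathbf v^K\in\mathbb U$ one after another. For each it receives the state and output trajectories of $\Sigma$ from $x(0)$.

(b) It then chooses signals $\mathbf y^1,\dots,\mathbf y^K\in\mathbb Y$ and a message in $\mathbb R^{K(n+m)}$. All its choices in (a) and (b) are continuous functions of the reduced model and of the trajectories received, the latter in the $\ell_2$ norm.

(c) The low level knows all $(A_{ii},B_i,C_i)$. It receives the test plans, their trajectories, the adjoint responses $G^*\mathbf y^j$ and the message. It produces a plan in $\mathcal C$ by an arbitrary rule.

(d) Either this plan or zero is applied over the first period. This choice, and all later inputs, may use complete knowledge of $\Sigma$. □

The definition lets the local regulators share their data and compute without limit. The scheme of Section 3 is a single-sweep method with $K=2$, test plans $0$ and $\bar{\mathbf u}$, and $\mathbf y^1=\mathbf f+G\bar{\mathbf u}$. Continuity holds because (4) minimizes a strongly convex quadratic over a fixed closed convex set.

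**Theorem 2.** *For a single-sweep method, let $\Lambda$ be the supremum of $J_{\rm cl}/V_N(x(0))$ over the instances, of any dimension, with $M=2$ and $\zeta_1=\zeta_2=N_L$. Then:*

*(i) $\Lambda\ge\alpha$;*

*(ii) if the adjoint responses are not used, $\Lambda\ge1+\min\{\varepsilon^2,\gamma^2\}$;*

*(iii) if $\gamma\le\varepsilon$, then $\Lambda\ge1+\gamma^2(\varepsilon^2-\gamma^2)/(1+\varepsilon^2)$ even when the low level also knows the reduced model and the restrictions on continuity and message length are dropped.* □

For $K\ge2$, Theorems 1(iv) and 2(i) show that $\alpha$ is exactly the best worst-case ratio of a single-sweep method, for every $N_L$ and $N_H$.

Item (ii) explains the backward simulation. Without it, two layers guarantee no more than the more accurate layer alone (Proposition 1 below with $\theta=0$). By item (iii), when $\gamma^2\le\varepsilon^2/2$ even an unrestricted message can at most halve the loss $\alpha-1$. Sharpness is not claimed for an individual plant, or for prescribed periods $\zeta_i<N_L$.

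### 4.3 Design

The off-line work consists of:

- choosing a stable reduced model, the periods and the horizon;
- computing $\varepsilon$, $\gamma$ and then $\theta$;
- solving the linear matrix equations for $P$ and for the terminal costs in Appendix 7.1.

No invariant set, stabilizing gain or split of the input range is required.

## 5 Example

Consider $M$ scalar subsystems coupled through their mean,

$$x_i(h+1)=\frac aM\sum_{j=1}^Mx_j(h)+0.01\,u_i(h),\qquad y_i=x_i,\qquad|u_i|\le1,$$

with $0\le a<1$, $Q=R=I$, $\zeta_i=1$ and $N_L=N_H=10$. Let $E$ be the matrix with all entries equal to $1/M$. Taking the first order dynamics of the mean as the reduced model gives

$$G_H(z)=\frac{0.01}{z-a}E,\qquad G(z)=G_H(z)+\frac{0.01}{z}(I-E),\qquad G_D(z)=\frac{0.01}{z-a/M}I.$$

On the unit circle $|z-1|/|z-a|\le2$, so (9) allows $\varepsilon=0.11$. Evaluating $G-G_D$ on the ranges of $E$ and $I-E$ allows $\gamma=0.01a/(1-a)$.

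Hence $\alpha\le1.0121$ for all $M$ and $a$, although $\gamma\to\infty$ as $a\to1$. For $a=0.9$ we get $\alpha-1<10^{-4}$, against the single-layer bound $\gamma^2=8.1\cdot10^{-3}$.

Now let $x_i(0)=1$ for all $i$. The plan $u_i(h)=-a^{h+1}$, $h<100$, gives $x_i(h)=a^h(1-h/100)$ up to $h=100$, so $V_N(x(0))\le200M$. Theorem 1 yields $J_{\rm cl}\le203M$ for every $a$. The zero input costs $M/(1-a^2)$, which is unbounded as $a\to1$.

## 6 Extensions and conclusions

For stable plants with input constraints, one reduced order solve and one round of local solves give global feasibility, exponential stability and the nominal cost ratio (1). No single-sweep method has a smaller worst-case ratio.

Further rounds can be added. The second part of Proposition 2 uses only that $\bar{\mathbf u}\in\mathcal C$ and $J(x,\bar{\mathbf u})\le(1+\varepsilon^2)V_N(x)$. Steps (5)–(7) can therefore be repeated with $\hat{\mathbf u}$ in place of $\bar{\mathbf u}$ and the current value of $\alpha-1$ in place of $\varepsilon^2$. After $j$ rounds the guaranteed factor $\alpha_j$ satisfies

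$$1-\frac1{\alpha_j}=\frac{\varepsilon^2}{1+\varepsilon^2}\left(\frac{\gamma^2}{1+\gamma^2}\right)^{j}.$$

We do not claim that this is optimal for $j\ge2$. Unstable plants and hard state constraints, which are also outside the scope of [1], are not covered.

## 7 Appendix

### 7.1 Computation of the price, the terminal costs and the error bound

Let $\hat x$ be the nominal trajectory from $x$ under $\bar{\mathbf u}$, and run

$$\lambda(N)=P\hat x(N),\qquad\lambda(h)=A^\top\lambda(h+1)+C^\top QC\hat x(h).$$

Then $\langle\mathbf f+G\bar{\mathbf u},G\mathbf v\rangle=\sum_{h<N}\lambda(h+1)^\top Bv(h)$ for all $\mathbf v\in\mathbb U$. Thus $p_i(h)-\bar u_i(h)$ is the mean of $R_i^{-1}B_i^\top\lambda_i(\cdot+1)$ over the local sampling interval containing $h$.

Let $\bar x$ be the state of the reduced model, with $\bar x(0)=0$. Up to a constant, the terms of (4) with $h\ge N$ sum to $\|\bar x(N)\|_{P_H}^2+2(A^Nx)^\top X\bar x(N)$, where

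$$P_H=A_H^\top P_HA_H+C_H^\top QC_H,\qquad X=A^\top XA_H+C^\top QC_H.$$

The tails in (7) are treated in the same way when $A_{ii}$ is Schur stable. Otherwise the terms with $h>N$ are constant.

To justify (9), let $\mathbf e=(I-\Pi)\mathbf u$ and $s(h)=\sum_{j\le h}e(j)$. The samples of $\mathbf e$ sum to zero on each slow period. Hence $s(h)$ is a combination, with coefficients $\pm1/2$, of the samples in the period containing $h$. The Cauchy–Schwarz inequality gives $\|\mathbf s\|\le(N_L/2)\|\mathbf e\|\le(N_L/2)\|\mathbf u\|$. Since $e(h)=s(h)-s(h-1)$, we have $\|G_H\mathbf e\|\le\|(z-1)G_H(z)\|_\infty\|\mathbf s\|$. It remains to write $G-G_H\Pi=(G-G_H)+G_H(I-\Pi)$.

### 7.2 Proof of Theorem 1

Three preliminary results are needed. In the first two, $x$ is fixed and omitted from $J$ and $V_N$. Put $\mathbf z(\mathbf u)=(\mathbf u,\mathbf f+G\mathbf u)\in\mathbb U\times\mathbb Y$. This map is affine, and $J(\mathbf u)=\|\mathbf z(\mathbf u)\|^2$.

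**Proposition 1.** *Let $\tilde G:\mathbb U\to\mathbb Y$ be linear with $\|G-\tilde G\|\le\eta$. Let $\theta\in\mathbb R$, $\mathbf u^-\in\mathbb U$ and $\mathbf p=\mathbf u^-+G^*(\mathbf f+G\mathbf u^-)$. If $\mathbf u^+$ minimizes*

$$(1+\eta^2)\|\mathbf u-\theta\mathbf u^-\|^2+\|(1-\theta)\mathbf f+\tilde G(\mathbf u-\theta\mathbf u^-)\|^2+2\theta\langle\mathbf p,\mathbf u\rangle\tag{10}$$

*over $\mathcal C$, then for every $\mathbf u\in\mathcal C$,*

$$J(\mathbf u^+)\le J(\mathbf u)+\eta^2\|\mathbf z(\mathbf u)-\theta\mathbf z(\mathbf u^-)\|^2.\tag{11}$$

*Proof of Proposition 1.* Set

$$\Delta=G-\tilde G,\qquad\mathbf e=\mathbf u-\mathbf u^+,\qquad\mathbf g=\tilde G\mathbf e,\qquad(\mathbf v,\mathbf r)=\mathbf z(\mathbf u)-\theta\mathbf z(\mathbf u^-).$$

Then $\mathbf u^+-\theta\mathbf u^-=\mathbf v-\mathbf e$ and $\mathbf r=(1-\theta)\mathbf f+G\mathbf v$. Optimality of $\mathbf u^+$ in the feasible direction $\mathbf e$ reads

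$$0\le(1+\eta^2)\langle\mathbf v-\mathbf e,\mathbf e\rangle+\langle\mathbf r-\Delta\mathbf v-\mathbf g,\mathbf g\rangle+\theta\langle\mathbf p,\mathbf e\rangle.\tag{12}$$

We also have $\mathbf z(\mathbf u^+)=\mathbf z(\mathbf u)-(\mathbf e,G\mathbf e)$ and $\langle\mathbf z(\mathbf u^-),(\mathbf e,G\mathbf e)\rangle=\langle\mathbf p,\mathbf e\rangle$. Therefore

$$J(\mathbf u^+)-J(\mathbf u)=\|\mathbf e\|^2+\|G\mathbf e\|^2-2\langle\mathbf v,\mathbf e\rangle-2\langle\mathbf r,G\mathbf e\rangle-2\theta\langle\mathbf p,\mathbf e\rangle.$$

Add twice (12) and substitute $G\mathbf e=\mathbf g+\Delta\mathbf e$:

$$\begin{aligned}J(\mathbf u^+)-J(\mathbf u)\le{}&2\langle\mathbf v,\eta^2\mathbf e-\Delta^*\mathbf g\rangle-2\langle\mathbf r,\Delta\mathbf e\rangle+\|\Delta\mathbf e\|^2\\&-(1+2\eta^2)\|\mathbf e\|^2-\|\mathbf g\|^2+2\langle\mathbf g,\Delta\mathbf e\rangle.\end{aligned}\tag{13}$$

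If $\eta=0$, then $\Delta=0$ and the right side is nonpositive. If $\eta>0$, its first three terms satisfy

$$\begin{aligned}2\langle\mathbf v,\eta^2\mathbf e-\Delta^*\mathbf g\rangle&\le\eta^2\|\mathbf v\|^2+\|\eta\mathbf e-\eta^{-1}\Delta^*\mathbf g\|^2\\&\le\eta^2\|\mathbf v\|^2+\eta^2\|\mathbf e\|^2-2\langle\mathbf g,\Delta\mathbf e\rangle+\|\mathbf g\|^2,\\-2\langle\mathbf r,\Delta\mathbf e\rangle&\le\eta^2\|\mathbf r\|^2+\|\mathbf e\|^2,\\\|\Delta\mathbf e\|^2&\le\eta^2\|\mathbf e\|^2.\end{aligned}$$

After substitution in (13), all terms in $\mathbf e$ and $\mathbf g$ cancel. What remains is $\eta^2(\|\mathbf v\|^2+\|\mathbf r\|^2)$, which proves (11). □

**Proposition 2.** *$J(\bar{\mathbf u})\le(1+\varepsilon^2)V_N$ and $J(\hat{\mathbf u})\le\alpha V_N$.*

*Proof of Proposition 2.* Let $\mathbf u^\star\in\mathcal C$ attain $V_N$. Consider (10) with $\tilde G=G_H\Pi$, $\eta=\varepsilon$ and $\theta=0$. Replacing $\mathbf u\in\mathcal C$ by $\Pi\mathbf u\in\mathcal C$ does not increase the first term and leaves the second unchanged. On $\Pi\mathcal C$ the function coincides with the cost in (4). Hence $\bar{\mathbf u}$ minimizes it over all of $\mathcal C$, and (11) at $\mathbf u=\mathbf u^\star$ gives the first claim.

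Now take $\tilde G=G_D$, $\eta=\gamma$, $\mathbf u^-=\bar{\mathbf u}$ and $\theta$ as in (6). The weights and $G_D$ are block diagonal and $\mathcal C$ is a product. So, up to a constant, (10) is the sum of the costs in (7), and $\mathbf u^+=\hat{\mathbf u}$.

Put $D=1+\varepsilon^2+\gamma^2$, $\bar{\mathbf z}=\mathbf z(\bar{\mathbf u})$ and $\mathbf z^\star=\mathbf z(\mathbf u^\star)$. We apply (11) at the convex combination $\mathbf u=((1+\varepsilon^2)\mathbf u^\star+\gamma^2\bar{\mathbf u})/D\in\mathcal C$, for which

$$\mathbf z(\mathbf u)=\frac{(1+\varepsilon^2)\mathbf z^\star+\gamma^2\bar{\mathbf z}}{D},\qquad\mathbf z(\mathbf u)-\theta\bar{\mathbf z}=\frac{(1+\varepsilon^2)\mathbf z^\star-\bar{\mathbf z}}{D}.$$

The terms in $\langle\mathbf z^\star,\bar{\mathbf z}\rangle$ cancel. Using the first claim,

$$J(\hat{\mathbf u})\le\frac{1+\gamma^2}{D^2}\Big((1+\varepsilon^2)^2V_N+\gamma^2J(\bar{\mathbf u})\Big)\le\frac{(1+\gamma^2)(1+\varepsilon^2)}{D}V_N.\qquad\square$$

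For the last result, extend $J$ to all square summable inputs by the first expression in (2). Let $A^\top S_0A-S_0=-2I$. By Young's inequality there is $\sigma>0$, depending only on $(A,B,R)$, such that $S=\sigma S_0\succeq2\sigma I$ satisfies

$$\|Ax+Bu\|_S^2\le\|x\|_S^2-\sigma\|x\|^2+\|u\|_R^2\quad\text{for all }x,u.\tag{14}$$

Define

$$\nu=\|P+S\|,\qquad\rho=\sqrt{1-\sigma/\nu}\in(0,1),\qquad\Psi(x,\mathbf u)=\big(J(x,\mathbf u)+\|x\|_S^2\big)^{1/2}.$$

The function $\Psi$ is a norm of the pair $(x,\mathbf u)$.

**Proposition 3.** *Suppose $J(x,\mathbf u)\le J(x,0)$, and let $x^o$ be the nominal trajectory from $x$ under $\mathbf u$. Then $\Psi(x,\mathbf u)\le\sqrt\nu\|x\|$ and, for all $j\ge1$,*

$$\Psi\big(x^o(j),u(\cdot+j)\big)\le\rho\,\Psi(x,\mathbf u).$$

*Proof of Proposition 3.* The first bound follows from $J(x,0)=\|x\|_P^2$. Advancing the state and shifting the input by one step lowers $J$ by $\ell(h)\ge\|u(h)\|_R^2$. By (14), it lowers $\Psi^2$ by at least $\sigma\|x^o(h)\|^2$. The first step alone therefore removes at least $(\sigma/\nu)\Psi^2(x,\mathbf u)$. □

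*Proof of Theorem 1.*

(i) The costs in (4) and (7) are strongly convex. Their feasible sets are closed and convex, and contain $0$ and $-\theta\bar{\mathbf u}_i$, respectively.

(ii) A shift by $N_L$ maps $\mathcal C$ into itself, because $\zeta_i$ divides $N_L$ and $0\in\mathcal U_i$. By induction, all three candidates in (8) belong to $\mathcal C$.

(iii) Put $\Psi_k=\Psi(x(kN_L),\mathbf u^k)$ and $\omega=\big(\sum_{j\ge0}\|A^j\|\big)\sup_j\|w(j)\|$. By (8), Proposition 3 applies at every $k$. Throughout a slow period, the state differs from its nominal prediction by at most $\omega$. By (8) and the triangle inequality,

$$\Psi_{k+1}\le\Psi\big(x((k+1)N_L),\tilde{\mathbf u}^{k+1}\big)\le\rho\Psi_k+\sqrt\nu\,\omega.$$

Hence $\Psi_k\le\sqrt\nu\big(\rho^k\|x(0)\|+\omega/(1-\rho)\big)$. For $0\le j<N_L$, Proposition 3 also gives $\|x(kN_L+j)\|\le\Psi_k/\sqrt{2\sigma}+\omega$. These two bounds prove (iii).

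(iv) Put $J_k=J(x(kN_L),\mathbf u^k)$. If $w=0$, then

$$J_{k+1}\le J\big(x((k+1)N_L),\tilde{\mathbf u}^{k+1}\big)=J_k-\sum_{h=kN_L}^{(k+1)N_L-1}\ell(h).$$

Summation gives $J_{\rm cl}\le J_0$. By (8) and Proposition 2, $J_0\le\alpha V_N(x(0))$.

(v) It suffices to show that $V_N\le(1+c\rho^{2N_H})V_\infty$. Assume first that $(A,C)$ is observable, so that $P$ is positive definite.

The value $V_\infty(x)$ is attained, since $J(x,\cdot)$ is continuous and strongly convex on a closed convex subset of a Hilbert space. Let $x^o$ be the optimal trajectory. At every multiple of $N_L$, the remaining optimal input costs no more than the zero input, since truncation there is admissible. Applying Proposition 3 $N_H$ times gives $2\sigma\|x^o(N)\|^2\le\nu\rho^{2N_H}\|x\|^2$. Truncating the optimal input at $N$ then yields

$$V_N(x)\le V_\infty(x)+\|x^o(N)\|_P^2\le V_\infty(x)+\frac{\nu^2}{2\sigma}\rho^{2N_H}\|x\|^2.$$

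For every input, $\|\mathbf f\|\le\|\mathbf f+G\mathbf u\|+\|G(z)\|_\infty\|\mathbf u\|$. Hence $\|x\|_P^2\le(1+\|G(z)\|_\infty^2)V_\infty(x)$, and the claim follows.

In general, apply this argument to the observable part of $(A,B,C)$, which has the same costs. Finally, take the larger of the constants $c,\rho$ obtained here and in (iii). □

### 7.3 Proof of Theorem 2

We construct pairs of instances that the low level cannot distinguish. Let $u_1,u_2\in\mathbb R^q$, let $\mathcal U_1,\mathcal U_2$ be unit balls, and take $Q=I$, $R=I$ and $\zeta_1=\zeta_2=N_L$. Then $\Pi=I$. For $b\in\mathbb R^q$, $\Gamma\in\mathbb R^{q\times q}$ and $L\ge0$, consider

$$\begin{aligned}\Sigma_1:\quad&\xi_1(h+1)=u_1(h),&&y_1=d_1+b^\top\xi_1,\\\Sigma_2:\quad&\xi_2(h+1)=u_2(h),\quad\xi_3(h+1)=\Gamma\xi_1(h)+L\xi_2(h),&&y_2=d_2+\xi_3,\end{aligned}$$

with $\xi(0)=0$. The signals $d_1\in\mathbb R$ and $d_2\in\mathbb R^q$ come from autonomous shift registers of length $N_L+2$ inside the two subsystems. The initial state can thus prescribe any values of these signals on $[0,N_L+1]$, after which they vanish. The matrix $A$ is nilpotent, $n=O(q)$, and

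$$y_1(h+1)=d_1(h+1)+b^\top u_1(h),\qquad y_2(h+2)=d_2(h+2)+\Gamma u_1(h)+Lu_2(h).\tag{15}$$

The only coupling is $\Gamma$, and it does not appear in the local models.

The reduced model is the realization, with two delay blocks of order $q$, of $\bar y_1=0$ and $\bar y_2(h+2)=\Gamma'u_1(h)+Lu_2(h)$. It does not contain $b$. We have

$$\|G-G_D\|=\|\Gamma\|,\qquad\|G-G_H\Pi\|=\left\|\begin{bmatrix}b^\top\\\Gamma-\Gamma'\end{bmatrix}\right\|.\tag{16}$$

For $\mathbf y\in\mathbb Y$, the plan $G^*\mathbf y$ is obtained by averaging over slow periods the sequence

$$\big(b\,y_1(h+1)+\Gamma^\top y_2(h+2),\ \ Ly_2(h+2)\big),\qquad0\le h<N.\tag{17}$$

**(i)** Let $d_1=1$ on $[1,N_L]$ and zero elsewhere, $d_2=0$, $\Gamma'=\Gamma$ and $L\ge\gamma$. For each $\Gamma$ with $\|\Gamma\|=\gamma$, run steps (a) and (b) on the instance with $b=0$. Let $\Phi(\Gamma)$ list the message and, for $j\le K$ and $0\le h<N$, the quantities

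$$v^j(h),\quad\Gamma v_1^j(h),\quad y_1^j(h+1),\quad y_2^j(h+2),\quad\Gamma^\top y_2^j(h+2).$$

The map $\Phi$ is continuous and has $O(q)$ components. Choose $q$ so large that their number is at most $q^2-1$.

The Borsuk–Ulam theorem [18] states that a continuous map from the sphere $S^d$ to $\mathbb R^d$ takes equal values at some pair of antipodal points. Radial scaling identifies $\{\Gamma:\|\Gamma\|=\gamma\}$ with $S^{q^2-1}$ and preserves antipodes. So $\Phi(\Gamma)=\Phi(-\Gamma)$ for some $\Gamma$. The runs for $\Gamma$ and $-\Gamma$ then share the message, the test plans and the samples used in (17). Equality of the remaining components forces

$$\Gamma v_1^j(h)=0,\qquad\Gamma^\top y_2^j(h+2)=0\qquad(j\le K,\ 0\le h<N).\tag{18}$$

Choose a unit vector $\phi$ with $\Gamma^\top\Gamma\phi=\gamma^2\phi$. By (18), $\phi^\top v_1^j(h)=0$. Now replace $b=0$ by $b=\varepsilon\phi$ in both instances. By (16), they still satisfy (3). By (15) and induction on $j$, the high level receives the same trajectories and makes the same choices as before.

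By (17) and (18), the low level has identical data in the two instances $(\varepsilon\phi,\pm\Gamma)$. It therefore returns the same plan in both. Let $(u_1,u_2)$ be the value of this plan on the first period, and select the sign for which $\pm(\Gamma u_1)^\top u_2\ge0$. With $t=\phi^\top u_1$,

$$\|u_1\|^2\ge t^2,\qquad\|\pm\Gamma u_1+Lu_2\|^2\ge\|\Gamma u_1\|^2\ge\gamma^2t^2.$$

The outputs (15) with $0\le h<N_L$ do not depend on later inputs. If the plan is applied, then

$$J_{\rm cl}\ge N_L\big[(1+\gamma^2)t^2+(1+\varepsilon t)^2\big]\ge N_L\frac{1+\gamma^2}{1+\varepsilon^2+\gamma^2}.\tag{19}$$

If zero is applied, (19) holds with $t=0$.

On the other hand, consider the plan equal to $u_1=-\varepsilon\phi/(1+\varepsilon^2)$, $u_2=\mp\Gamma u_1/L$ on the first period and to zero afterwards. It is feasible and gives $y_2=0$, so

$$V_N(x(0))\le N_L\left(\frac1{1+\varepsilon^2}+\frac{\gamma^2}{L^2}\right).\tag{20}$$

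Also $V_N(x(0))>0$, because $\mathbf f\ne0$. Dividing (19) by (20) and letting $L\to\infty$ gives $\Lambda\ge\alpha$.

**(ii)** Let $\eta=\min\{\varepsilon,\gamma\}$, $q>KN$, $b=0$, $L=0$, $\Gamma'=0$ and $d_1=0$. Let $d_2$ equal a unit vector $\psi$ on $[2,N_L+1]$ and zero elsewhere. Run the high level with $\Gamma=0$, and choose a unit vector $\phi$ orthogonal to all $v_1^j(h)$.

The two instances $\Gamma=\pm\eta\psi\phi^\top$ satisfy (3) and reproduce that run. Without adjoint responses, the low level returns the same plan in both. For the sign with $\pm\phi^\top u_1\ge0$, (15) gives $J_{\rm cl}\ge N_L$, whether the plan or zero is applied. The input $u_1=\mp\eta\phi/(1+\eta^2)$ on the first period shows that $V_N(x(0))\le N_L/(1+\eta^2)$. Hence $\Lambda\ge1+\eta^2$.

**(iii)** Take $d_1$, $d_2$ and $L$ as in (i), with $q>KN$ and $\Gamma'=0$. Run the high level with $b=0$ and $\Gamma=0$. Choose a unit vector $\phi$ orthogonal to all $v_1^j(h)$ and a unit vector $\psi$ orthogonal to all $y_2^j(h+2)$, $0\le h<N$. Set

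$$b=\sqrt{\varepsilon^2-\gamma^2}\,\phi,\qquad\Gamma=\pm\gamma\psi\phi^\top.$$

By (16), both instances satisfy (3). They have the same reduced model, local models, trajectories, message and adjoint responses, and no continuity or bound on the message has been used. Estimates (19) and (20) now hold with $\sqrt{\varepsilon^2-\gamma^2}$ in place of $\varepsilon$. Letting $L\to\infty$ proves the claim. □
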